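# Distributionally Robust Active Learning at an Additive Price for Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust active learning (DRAL) seeks a regression model whose squared error is at most $\varepsilon$ under every distribution in a set of candidate targets. Existing DRAL algorithms for Gaussian process regression fix all inputs before reading any label, and finding a near-optimal algorithm was left open. We study this problem for functions of bounded RKHS norm. We show that all such label-free algorithms can be polynomially suboptimal. We then propose an algorithm that reduces DRAL with $M$ targets to $O(\log M)$ single-target problems and $\tilde O(M/\varepsilon)$ further labels, whatever the function class. For every kernel, we determine the worst-case label complexity over $M$ targets, with and without access to labels during sampling. For Matérn kernels, we determine it for each individual finite set of targets, and our algorithm attains it. These characterizations hold up to logarithmic factors and constant factors in $\varepsilon$. Finally, for every Matérn kernel we find the exact exponent of the largest advantage that reading labels can give, over all ambiguity sets.

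## 1 Introduction

Active learning (AL) lets a learner decide which inputs to label, so that a given accuracy costs fewer labels (Settles, 2009). In Gaussian process regression (GPR), this decision is usually based on the posterior covariance, as in uncertainty sampling and variance reduction. For a fixed kernel, that covariance does not depend on the observed values. These methods are therefore *label-free*: they could list all their inputs in advance.

Accuracy is measured under a target distribution, which is often known only to lie in an *ambiguity set* $\mathcal P$. DRAL minimizes the largest error over this set (Frogner et al., 2021). For GPR, Takeno et al. (2025) gave two label-free algorithms with error $\tilde O(\gamma_T/T)$ after $T$ labels, where $\gamma_T$ is the maximum information gain. This bound is the same for every $\mathcal P$. They named the design of a near-optimal algorithm as their first open problem.

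This paper addresses that problem under their frequentist assumption, in which the unknown function $f$ lies in a ball of a reproducing kernel Hilbert space (RKHS). It turns out that an optimal algorithm must read the labels. The targets share one norm constraint on $f$, so $f$ can be very difficult for a few of them but not for all. A label-free design has to prepare for every possibility, whereas an adaptive design can find out which targets are difficult. The obstacle is noise: ordinary validation needs on the order of $\varepsilon^{-2}$ labels to measure a squared error of size $\varepsilon$. We use an uneven schedule of repeated labels that needs only $\tilde O(1/\varepsilon)$.

The contributions are as follows.

1. We show that the price of robustness is additive (Theorem 4.1). Up to logarithms, $M$ targets cost as much as their hardest mixture, plus at most $M/\varepsilon$ labels. The second term does not depend on the function class, and the loss in accuracy is a factor arbitrarily close to one.
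2. For every kernel, we give matching upper and lower bounds over sets of $M$ targets (Theorem 4.2). Let $\Gamma$ denote the effective dimension. Until $M$ reaches a saturation level, the label complexity is $(\Gamma(\varepsilon)+M)/\varepsilon$, whereas label-free algorithms need $\Gamma(\varepsilon/M)/\varepsilon$.
3. For Matérn kernels, we give an explicit formula for the label complexity of each finite ambiguity set, and we show that our algorithm attains it (Theorem 4.3).
4. For the Matérn-$\nu$ kernel in dimension $d$, put $\beta=d/(2\nu+d)$. For any ambiguity set, $T$ adaptive labels can be replaced by $\tilde O(T^{1+\beta^2/(1+\beta)})$ label-free ones, and this exponent is exact (Theorem 4.4).

The gap appears in simple problems. Take the Matérn-$3/2$ kernel on $[0,1]^3$, let two coordinates have an arbitrary distribution, and let the third be independent and uniform. The bound of Takeno et al. asks for about $\varepsilon^{-2}$ labels. The best label-free algorithm needs $\varepsilon^{-7/4}$. Ours needs $\varepsilon^{-3/2}$, which is optimal and equals the cost of the uniform target alone.

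## 2 Background

This section fixes the model and collects the known tools that we use.

### 2.1 Kernel Model

Let $\mathcal X\subset\mathbb R^d$ be compact, possibly finite. Let $k$ be a continuous positive semidefinite kernel with $\max_xk(x,x)=1$. Write $\mathcal H$ for its RKHS and $\phi_x=k(x,\cdot)$.

**Assumption 2.1.** The unknown function satisfies $\|f\|_{\mathcal H}\le1$. The $t$-th query $x_t$ returns $y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$.

In particular, $|f|\le1$. As in Takeno et al. (2025), an input may be queried more than once. The positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and, in statements about Matérn kernels, on $d$, $\nu$ and the lengthscale.

**Effective Dimension:** For a probability measure $\xi$ on $\mathcal X$, let $\Sigma_\xi=\int\phi_x\otimes\phi_x\,d\xi(x)$. Define
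$$\Gamma(\lambda)=\sup_\xi\operatorname{tr}\big[\Sigma_\xi(\Sigma_\xi+\lambda)^{-1}\big].$$
This function is nonincreasing, and $1/2\le\Gamma(\lambda)\le1/\lambda$ for $\lambda\le1$. It is known that $\Gamma(\sigma^2/T)$ and $\gamma_T$ agree up to a logarithmic factor, and that $\Gamma(\lambda)\asymp\lambda^{-\beta}$ for Matérn kernels. We use these two facts only to interpret our results.

The next lemma is the regularized form of the theorem of Kiefer and Wolfowitz (1960); see also Camilleri et al. (2021).

**Lemma 2.2.** For each $\lambda>0$ there are a probability measure $\xi_\lambda$ and a number $\Gamma_0\in[\Gamma(\lambda)/2,\Gamma(\lambda)]$ such that
$$\langle\phi_x,(\Sigma_{\xi_\lambda}+\lambda)^{-1}\phi_x\rangle\le\Gamma_0\quad\text{for all }x,$$
with equality $\xi_\lambda$-almost everywhere.

*Proof.* Let $\xi_\lambda$ maximize the weakly continuous function $\log\det(I+\Sigma_\xi/\lambda)$, and put $\Sigma=\Sigma_{\xi_\lambda}$. Differentiating toward $\delta_x$ gives the inequality with $\Gamma_0=\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]$. The left side has $\xi_\lambda$-average $\Gamma_0$, which gives the equality. For any other $\Sigma'=\Sigma_{\xi'}$,
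$$\operatorname{tr}[\Sigma'(\Sigma'+\lambda)^{-1}]\le\operatorname{tr}[(\Sigma+\Sigma')(\Sigma+\Sigma'+\lambda)^{-1}]\le\operatorname{tr}[(\Sigma+\Sigma')(\Sigma+\lambda)^{-1}]\le2\Gamma_0.\qquad\square$$

**Lemma 2.3** (Restricted invertibility; Spielman and Srivastava, 2012)**.** If unit vectors $u_1,\dots,u_N$ satisfy $\|N^{-1}\sum_iu_i\otimes u_i\|\le1/r$, then some $\lfloor r/4\rfloor$ of them have a Gram matrix $G\succeq I/4$.

### 2.2 Matérn Kernels

For the Matérn-$\nu$ kernel, $\nu>0$, we take $\mathcal X=[0,1]^d$. Then $\mathcal H$ is the Sobolev space $H^s$ with $s=\nu+d/2$, up to equivalence of norms (see Wendland, 2005).

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Put $h_j=4^{-\nu j}$, and $h(Q)=h_j$ for $Q\in\mathcal D_j$. Fix a tensor grid of $(\lceil s\rceil+1)^d$ interior points of the unit cube, and let $X_Q$ be its scaled copy in $Q$. Let $I_Q$ be tensor polynomial interpolation at the nodes $X_Q$. Write $|g|_Q$ for the Sobolev–Slobodeckij seminorm of order $s$ on $Q$, which is monotone in $Q$.

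**Lemma 2.4.** The following hold for Matérn kernels.

(a) Every function $g$ satisfies $\sup_Q|I_Qg|\le C\max_{X_Q}|g|$. For $g\in\mathcal H$ and any family of disjoint dyadic cubes,
$$\sup_Q|g-I_Qg|^2\le Ch(Q)|g|_Q^2,\qquad\sum_Q|g|_Q^2\le C\|g\|_{\mathcal H}^2.$$

(b) There are functions $\psi_Q:\mathcal X\to[0,1]$ with $\psi_Q=1$ on $Q$, and a division of each $\mathcal D_j$ into at most $2^d$ classes, with the following property. Within a class, the $\psi_Q$ have disjoint supports and $\|\sum_Q\theta_Q\psi_Q\|_{\mathcal H}^2\le C\|\theta\|_2^2/h_j$.

*Proof.* Part (a) is the scaled Bramble–Hilbert lemma together with superadditivity of the squared seminorm (Birman and Solomyak, 1967; Dupont and Scott, 1980).

For (b), translate and scale one smooth function that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Classify the cubes by the parities of their coordinates. For integer $r\ge0$, disjointness of the supports bounds the squared $H^r(\mathbb R^d)$ norm of the sum by $C2^{j(2r-d)}\|\theta\|_2^2$. Now interpolate between $r=0$ and $r=\lceil s\rceil$. $\square$

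## 3 Problem Statement and Its Properties

### 3.1 Problem Statement

Let $\mathcal P$ be a nonempty set of probability measures on $\mathcal X$, and write $\|g\|_p^2=\int g^2dp$. The error of a predictor $\hat f$ is
$$E(\hat f)=\sup_{p\in\mathcal P}\|f-\hat f\|_p^2.$$

An algorithm chooses each input from the past data and its own randomness. It may output any bounded measurable $\hat f$. It is *label-free* if its inputs depend only on its own randomness.

Let $N^{\rm ad}(\mathcal P,\varepsilon)$ be the least number of labels with which some algorithm guarantees
$$\Pr\big(E(\hat f)\le\varepsilon\big)\ge3/4\quad\text{whenever }\|f\|_{\mathcal H}\le1.$$
Let $N^{\rm lf}(\mathcal P,\varepsilon)$ be the same quantity for label-free algorithms. A predictor that is accurate for all targets is also accurate for their mixtures. Hence
$$N^*(\mathcal P,\varepsilon):=\sup_{q\in\operatorname{conv}\mathcal P}N^{\rm ad}(\{q\},\varepsilon)\ \le\ N^{\rm ad}(\mathcal P,\varepsilon)\ \le\ N^{\rm lf}(\mathcal P,\varepsilon).\tag{1}$$

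### 3.2 Lower Bounds on the Number of Labels

Lower bounds for specific kernels are often proved with localized bump functions (e.g., Scarlett et al., 2017). We isolate the properties that are needed and show that every kernel has them.

**Definition 3.1.** Disjoint nonempty Borel sets $Q_1,\dots,Q_n$ and functions $g_1,\dots,g_n\in\mathcal H$ form a *bump system of height $h$* if
$$g_i=\mathbb 1\{i=j\}\text{ on }Q_j,\qquad\sum_ig_i^2\le4\text{ on }\mathcal X,\qquad\Big\|\sum_i\theta_ig_i\Big\|_{\mathcal H}^2\le\frac{\|\theta\|_2^2}h\text{ for all }\theta\in\mathbb R^n.$$

**Lemma 3.2.** For every kernel and every $\lambda\in(0,1]$, there is a bump system of height $\lambda\Gamma(\lambda)/8$ whose sets are single points and whose size satisfies $\Gamma(\lambda)/32\le n\le2\Gamma(\lambda)$.

For a nonnegative vector $a$, write $\|a\|_{1/2}=(\sum_i\sqrt{a_i})^2$.

**Lemma 3.3.** Fix a bump system of size $n$ and height $h$. Call $a\in[0,\infty)^n$ *admissible for $p$* if $a_i\le p(Q_i)$ for all $i$ and every nonzero $a_i$ is at least $200\varepsilon/h$.

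(a) If $a$ is admissible for some $q\in\operatorname{conv}\mathcal P$, then $N^{\rm ad}(\mathcal P,\varepsilon)\ge\sigma^2\|a\|_{1/2}/(240\varepsilon)$.

(b) If $a$ is a convex combination of vectors admissible for members of $\mathcal P$, then $N^{\rm lf}(\mathcal P,\varepsilon)\ge\sigma^2\|a\|_{1/2}/(240\varepsilon)$.

(c) If $\tau\le h$ and $\tau\sup_{p\in\mathcal P}p(Q_i)>4\varepsilon$ for all $i$, then $N^{\rm ad}(\mathcal P,\varepsilon)\ge\sigma^2n/(4\tau)$.

The proofs are in Appendices A.1 and A.2.

### 3.3 High Probability Bound of Error from Repeated Labels

Suppose that $|\mathcal P|=M<\infty$, and let $\mu=\sum_pp$. Define the *envelope mass* $S$ and the probability measure $\rho$ by
$$S=S(\mathcal P)=\int\max_p\frac{dp}{d\mu}\,d\mu,\qquad d\rho=\frac1S\max_p\frac{dp}{d\mu}\,d\mu.$$
Then $1\le S\le M$, and $w_p:=dp/d\rho\le S$ for all $p\in\mathcal P$.

To measure the error of a given predictor $g$, we draw $x_1,x_2,\dots$ from $\rho$ and label $x_i$ a number of times proportional to $1/i$. Let $\bar y_i$ be the mean label at $x_i$. For a small step $\Delta$, we compute
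$$\hat e_p=\Delta\sum_iw_p(x_i)\,\mathbb 1\big\{(\bar y_i-g(x_i))^2>i\Delta\big\}.\tag{2}$$
The first few points detect errors that are small but widespread. The many later points detect errors that are large but rare. The total cost is a harmonic sum. We call this procedure an *audit*.

**Lemma 3.4.** Let $f,g:\mathcal X\to[-1,1]$ be measurable, let $\varepsilon,\delta\in(0,1)$, and let $\eta\in(0,1/5]$. An audit with at most
$$\frac{CS}{\eta^4\varepsilon}\log^3\frac M{\eta\varepsilon\delta}$$
labels returns numbers $U_p$ such that, with probability at least $1-\delta$,
$$\|f-g\|_p^2\le U_p\le(1+\eta)\|f-g\|_p^2+\eta\varepsilon\quad\text{for all }p\in\mathcal P.$$

Appendix A.3 gives the parameters and the proof. The lemma assumes nothing about the regularity of $f$.

## 4 Proposed Method and Analysis

### 4.1 Algorithm

The algorithm is built on any single-target method $\mathsf{Learn}(q)$, which may choose its own inputs. It trains on a weighted mixture of the targets, audits the result, and moves weight to the targets that were served badly.

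> **Algorithm 1: Audited DRAL**
>
> **Require:** $M$ targets $\mathcal P$, a method $\mathsf{Learn}$, and parameters $\varepsilon,\delta\in(0,1)$, $\eta\in(0,1/5]$.
>
> 1. Set $R=\lceil4\eta^{-3}\log(2M/\delta)\rceil$, and set $W(p)=1$ for all $p$.
> 2. Repeat steps 3–6 until $R$ predictors have been kept. If this has not happened after $2R$ trials, return $0$.
> 3. Set $\pi(p)=W(p)/\sum_{p'}W(p')$ and $q=\sum_p\pi(p)\,p$.
> 4. Run $\mathsf{Learn}(q)$ with fresh labels, and clip its output to $[-1,1]$ to obtain $g$.
> 5. Audit $g$ with fresh labels and failure probability $\delta/(4R)$ to obtain $(U_p)$.
> 6. If $\sum_p\pi(p)U_p\le(1+2\eta)\varepsilon$, keep $g$ and multiply each $W(p)$ by $\exp\big(\frac{\eta^2}4\min\{U_p/\varepsilon,\,4/\eta\}\big)$.
> 7. **Return** the pointwise trimmed mean $\hat f$. That is, at each $x$ discard the $\lfloor\eta R/2\rfloor$ largest and the $\lfloor\eta R/2\rfloor$ smallest kept predictions, and average the rest.

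**Role of Trimming:** A predictor trained on a mixture can be very inaccurate for a target of small weight. The cap in step 6 keeps the number of trials logarithmic in spite of this. Trimming then removes the effect of the capped trials for all targets at once.

**Computational Complexity:** Apart from the calls to $\mathsf{Learn}$, the algorithm only samples from $\rho$, evaluates the $w_p$, and computes sums and order statistics. If $\mathsf{Learn}$ is label-free and $\eta,\delta$ are fixed, the labels can be collected in $O(\log 2M)$ batches.

### 4.2 Analysis

Our first result holds for any bounded function and any learning method.

**Theorem 4.1.** Let $f:\mathcal X\to[-1,1]$ be measurable. Suppose that, for each $q\in\operatorname{conv}\mathcal P$, $\mathsf{Learn}(q)$ uses at most $n$ labels and returns $g$ with $\|f-g\|_q^2\le\varepsilon$ with probability at least $3/4$. Then Algorithm 1 achieves $E(\hat f)\le(1+8\eta)\varepsilon$ with probability at least $1-\delta$, using at most
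$$2R\left(n+\frac{CS}{\eta^4\varepsilon}\log^3\frac M{\eta\varepsilon\delta}\right)$$
labels. In particular, for fixed $\eta$,
$$N^{\rm ad}\big(\mathcal P,(1+8\eta)\varepsilon\big)=\tilde O\big(N^*(\mathcal P,\varepsilon)+S(\mathcal P)/\varepsilon\big).$$

By (1), the term $N^*$ cannot be avoided. The next theorem shows that the second term is also needed, and it gives the cost of ignoring the labels. Write $N_M^{\rm ad}(\varepsilon)$ and $N_M^{\rm lf}(\varepsilon)$ for the suprema of the label complexities over all $\mathcal P$ with $|\mathcal P|\le M$.

**Theorem 4.2** (Every kernel)**.** Let $M\ge1$ and $\varepsilon\in(0,1)$. Let $m$ be the largest integer in $[1,M]$ with $m\le2\Gamma(\varepsilon/m)$. With $c_0=1/6400$ and $C_0=128$,
$$N_M^{\rm ad}(c_0\varepsilon)\ge c\,\frac{\Gamma(\varepsilon)+m}\varepsilon,\qquad N_M^{\rm ad}(C_0\varepsilon)\le C\,\frac{\Gamma(\varepsilon)+m}\varepsilon\log^4\frac{2M}\varepsilon,$$
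$$N_M^{\rm lf}(c_0\varepsilon)\ge c\,\frac{\Gamma(\varepsilon/m)}\varepsilon,\qquad N_M^{\rm lf}(C_0\varepsilon)\le C\,\frac{\Gamma(\varepsilon/m)}\varepsilon\log(2M).$$

When $m<M$, the problem has saturated. Both complexities are then about $T=m/\varepsilon$, where $\Gamma(1/T)/T\asymp\varepsilon$. This is the guarantee of Takeno et al., which is therefore the correct worst-case answer when there are very many targets. Below saturation, the three answers differ. For Matérn kernels and $M\lesssim\varepsilon^{-\beta/(1-\beta)}$, they are as follows.

| Method | Number of labels, up to logarithms |
|---|---|
| Bound of Takeno et al. (2025) | $\varepsilon^{-1/(1-\beta)}$ |
| Best label-free algorithm | $M^\beta\varepsilon^{-1-\beta}$ |
| Algorithm 1 (optimal) | $\varepsilon^{-1-\beta}+M/\varepsilon$ |

For Matérn kernels we can also treat each ambiguity set separately. Define the *truncated histogram* of $p$ at level $j$ by
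$$[p]_j(Q)=p(Q)\,\mathbb 1\{p(Q)h_j>\varepsilon\},\qquad Q\in\mathcal D_j.$$
It keeps the cubes on which a bump of unit norm would cause an error of order $\varepsilon$ or more. Call $Q\in\mathcal D_j$ *active* if $[p]_j(Q)>0$ for some $p\in\mathcal P$. All active cubes have level below $J=\min\{j:h_j\le\varepsilon\}$. Set
$$A=\frac1\varepsilon\max_j\ \sup\big\{\|[q]_j\|_{1/2}:\ q\in\operatorname{conv}\mathcal P\big\},\qquad D=\sum_{Q\text{ active}}\frac1{h(Q)},$$
$$L=\frac1\varepsilon\max_j\ \sup\big\{\|a\|_{1/2}:\ a\in\operatorname{conv}\{[p]_j:p\in\mathcal P\}\big\}.$$

**Theorem 4.3** (Every ambiguity set)**.** For each Matérn kernel there is $\varepsilon_0>0$ such that the following holds for all $\mathcal P$ and all $\varepsilon\le\varepsilon_0$. Let $M\le|\mathcal P|$ be the number of distinct vectors $(p(Q))_{Q\in\mathcal D_{2J}}$ with $p\in\mathcal P$. Then
$$\frac{c\,(A+D)}{\log(1/\varepsilon)}\ \le\ N^{\rm ad}(\mathcal P,\varepsilon)\ \le\ (A+D)\log^C\frac M\varepsilon,\tag{3}$$
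$$cL\ \le\ N^{\rm lf}(\mathcal P,\varepsilon)\ \le\ L\log^C\frac1\varepsilon.\tag{4}$$
When $M$ is finite, the upper bound in (3) is attained by running Algorithm 1 on discretized targets and interpolating its output.

Here $A$ is the cost of learning the hardest mixture, and $D$ is the cost of detecting one hidden bump. The quantities $A$ and $L$ differ only in the order of two operations. An adaptive learner pays for targets that are mixed and then truncated. A label-free learner pays for targets that are truncated and then mixed. Our last theorem determines how much this order can matter.

**Theorem 4.4** (Exact exponent of the gap)**.** Fix a Matérn kernel and $\varepsilon\le\varepsilon_0$, and let
$$\kappa=1+\frac{\beta^2}{1+\beta}=1+\frac{d^2}{2(2\nu+d)(\nu+d)}.$$
Every ambiguity set, finite or not, satisfies
$$N^{\rm lf}(\mathcal P,\varepsilon)\le N^{\rm ad}(\mathcal P,\varepsilon)^\kappa\,\log^C(1/\varepsilon).$$
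Conversely, there is a finite $\mathcal P$ with $N^{\rm ad}(\mathcal P,\varepsilon)=\tilde\Theta(\varepsilon^{-1-\beta})$ and $N^{\rm lf}(\mathcal P,\varepsilon)=\tilde\Theta(\varepsilon^{-1-\beta-\beta^2})$. Hence $\kappa$ cannot be decreased.

All four theorems are proved in Appendix B.

## 5 Related Work

The closest work is Takeno et al. (2025), from which we take the problem and the frequentist assumption. They prove upper bounds for label-free algorithms and give no lower bounds. Hübotter et al. (2024) analyze covariance-based rules for a specified set of target points. Our label-free lower bounds apply to every covariance-based rule with a fixed kernel, whatever predictor follows it.

Algorithm 1 follows the scheme of learning, testing and reweighting from collaborative PAC learning (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018). We replace the majority vote by capped losses and a trimmed mean. In those works, testing at cost about $1/\varepsilon$ per distribution relies on the labels being essentially noiseless. Hanashiro et al. (2026) show that, for classification from i.i.d. samples with bounded label noise, a cost of order $M/\varepsilon^2$ arises unless the distributions are learned separately. Theorem 4.1 shows that noisy regression with chosen inputs has no such penalty. Zhang and Zhou (2025) study active multi-distribution learning for classification.

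The audit is a form of Levin's economical work investment strategy (see Goldreich, 2017). Estimating the size of a signal cheaply, before estimating the signal, has produced adaptivity gaps elsewhere. Heinrich (2024) uses this idea for noiseless randomized approximation in mixed-norm spaces; see also Krieg et al. (2024). Maiti et al. (2026) use a norm-estimation routine to separate adaptive from non-adaptive best-arm identification in linear bandits.

In nonparametric regression, Castro et al. (2005) show that adaptive sampling does not improve the $L_2$ minimax rate for Hölder classes. The gains found there and by Bull (2013) concern functions whose smoothness varies across the domain. In our results the class is an ordinary Hilbert ball, and the gain comes from uncertainty about the target.

## 6 Example

We illustrate Theorem 4.3 on a fixed ambiguity set. Let $1\le d_0<d$. The first $d_0$ coordinates describe an environment with an unknown distribution, and the other coordinates are independent of it and uniform. The worst case over all such distributions equals the worst case over
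$$\mathcal P=\big\{\delta_z\otimes\operatorname{Unif}([0,1]^{d-d_0}):\ z\in[0,1]^{d_0}\big\}.$$

**Corollary 6.1.** For this ambiguity set and the Matérn-$\nu$ kernel,
$$N^{\rm ad}=\tilde\Theta\Big(\varepsilon^{-1-\max\left\{\frac d{2\nu+d},\ \frac{d_0}{2\nu+d-d_0}\right\}}\Big),\qquad N^{\rm lf}=\tilde\Theta\Big(\varepsilon^{-1-\frac d{2\nu+d-d_0}}\Big).$$

*Proof.* If the entries of $a$ sum to at most $1$, then $\|a\|_{1/2}$ is at most the size of the support of $a$. The support of any $[q]_j$ has size at most
$$\min\{2^{jd},h_j/\varepsilon\}\le(2^{jd})^{1-\beta}(h_j/\varepsilon)^\beta=\varepsilon^{-\beta}.$$
A uniform histogram survives truncation as long as $2^{jd}<\varepsilon^{-\beta}$. Therefore
$$A\asymp\varepsilon^{-1-\beta}\quad\text{whenever some }q\in\operatorname{conv}\mathcal P\text{ is uniform on }\mathcal D_J.\tag{5}$$
This condition holds here.

The cubes of level $j$ are active exactly when $2^{j(2\nu+d-d_0)}<1/\varepsilon$. Let $j^*$ be the last such level. Then $D\asymp2^{j^*(2\nu+d)}$. No mass of any $p\in\mathcal P$ is truncated at level $j^*$, so $L=2^{j^*d}/\varepsilon$. Finally, $M=2^{2Jd_0}$ is polynomial in $1/\varepsilon$. Theorem 4.3 gives the result. $\square$

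The adaptive exponent is strictly smaller for every $\nu$, $d$ and $d_0$. If $d_0\le d/(1+\beta)$, it equals the exponent for the uniform target alone.

## 7 Conclusion

For functions in an RKHS ball, robustness to many targets has an additive price when the learner can read and repeat labels. Label-free designs can pay a polynomially larger price. We determined both costs for every kernel in the worst case over $M$ targets. For Matérn kernels, we determined them for each finite ambiguity set and found the exact exponent of the largest gap.

**Limitations and Future Work:** First, the upper bound in (3) is sharp only when $\log M$ is polylogarithmic in $1/\varepsilon$. For larger sets, such as Wasserstein balls, we obtain only that $N^{\rm ad}$ lies between $A+D$ and $L$, up to logarithms. Second, for a general kernel and an individual $\mathcal P$, Theorem 4.1 matches the lower bound (1) only when $S/\varepsilon$ does not dominate $N^*$. Third, the audit needs independent noise on repeated queries. Finally, we have not optimized the logarithmic factors or evaluated the algorithm empirically.

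## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Take $\xi_\lambda$ and $\Gamma_0$ from Lemma 2.2, and write $\Gamma=\Gamma(\lambda)$. Put
$$V=\Gamma_0^{-1/2}(\Sigma_{\xi_\lambda}+\lambda)^{-1/2},\qquad u_x=V\phi_x.$$
Then $\|u_x\|\le1$ for all $x$, with equality $\xi_\lambda$-almost everywhere. Moreover, $\int u_x\otimes u_x\,d\xi_\lambda\preceq I/\Gamma_0$.

By the law of large numbers in Hilbert–Schmidt norm, some finite sample from $\xi_\lambda$ satisfies the hypothesis of Lemma 2.3 with $r=\Gamma_0/2$. We obtain $n=\max\{1,\lfloor\Gamma_0/8\rfloor\}$ points $x_i$ whose vectors $u_{x_i}$ have a Gram matrix $G\succeq I/4$. If $\Gamma_0<8$, any single unit vector serves. Since $\Gamma\ge1/2$, we have $\Gamma/32\le n\le2\Gamma$.

Let $v_1,\dots,v_n$ be the dual basis in the span of the $u_{x_i}$. Its Gram matrix is $G^{-1}\preceq4I$. Set $g_i=Vv_i$, so that $g_i(x)=\langle v_i,u_x\rangle$. Then $g_i(x_j)=\mathbb 1\{i=j\}$ and $\sum_ig_i(x)^2\le4\|u_x\|^2\le4$. Finally,
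$$\Big\|\sum_i\theta_ig_i\Big\|_{\mathcal H}^2\le\frac{4\|\theta\|_2^2}{\lambda\Gamma_0}\le\frac{8\|\theta\|_2^2}{\lambda\Gamma}.\qquad\square$$

### A.2 Proof of Lemma 3.3

Consider an algorithm that meets the guarantee with $T$ labels. Put $n_i=\sigma^{-2}\sum_{t\le T}g_i(x_t)^2$. On every run, $\sum_in_i\le4T/\sigma^2$.

*Part (c).* Under $f=0$, some $i$ has $\mathbb En_i\le4T/(n\sigma^2)$. The function $\sqrt\tau g_i$ lies in the unit ball. No predictor has error at most $\varepsilon$ for both it and $0$, so the two laws of the transcript have total variation distance at least $1/2$. By Pinsker's inequality and the chain rule,
$$\frac12\le\mathrm{KL}\big(P_0\,\|\,P_{\sqrt\tau g_i}\big)=\frac\tau2\,\mathbb En_i\le\frac{2\tau T}{n\sigma^2}.$$

*A common inequality for (a) and (b).* Let $a\ne0$ be admissible for $q\in\operatorname{conv}\mathcal P$. In this step, sums run over the support of $a$. Fix weights $w_i>0$, and put
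$$Z=\sum_i\frac{a_i}{w_i},\qquad\tau_i=\frac{20\varepsilon}{Zw_i}.$$
Draw $f=\sum_i\theta_ig_i$ with independent $\theta_i\sim\mathcal N(0,\tau_i)$. By admissibility,
$$\mathbb E\|f\|_{\mathcal H}^2\le\sum_i\frac{\tau_i}h\le\sum_i\frac{a_i\tau_i}{200\varepsilon}=\frac1{10}.$$
Hence the algorithm succeeds with probability at least $0.9\cdot0.75=0.675$. Let $\hat\theta_i$ be the $q$-average of $\hat f$ over $Q_i$. On success, Jensen's inequality gives $\sum_ia_i(\theta_i-\hat\theta_i)^2\le\varepsilon$.

Condition on the transcript, including the algorithm's randomness. The vector $\theta$ is then Gaussian, and the diagonal entries of its precision matrix are $1/\tau_i+n_i$. Thus the conditional variance of $\theta_i$ is at least $(1/\tau_i+n_i)^{-1}$.

A Gaussian vector $Y$ with covariance $K$ and any mean satisfies
$$\Pr(\|Y\|^2\le\varepsilon)\le\sqrt e\ \mathbb Ee^{-\|Y\|^2/(2\varepsilon)}\le\sqrt{\frac e{\det(I+K/\varepsilon)}}\le\sqrt{\frac e{1+\operatorname{tr}K/\varepsilon}}.$$
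This is below $1/2$ when $\operatorname{tr}K>10\varepsilon$. Apply it to $Y_i=\sqrt{a_i}(\theta_i-\hat\theta_i)$. It follows that the event
$$\Omega=\Big\{\sum_i\frac{a_i}{1/\tau_i+n_i}\le10\varepsilon\Big\}$$
satisfies $0.675\le\Pr(\Omega)+\frac12(1-\Pr(\Omega))$, so $\Pr(\Omega)>1/3$. On $\Omega$, the Cauchy–Schwarz inequality gives
$$Z^2\le10\varepsilon\sum_i\frac{a_i}{w_i^2}\Big(\frac1{\tau_i}+n_i\Big)=\frac{Z^2}2+10\varepsilon\sum_i\frac{a_in_i}{w_i^2}.$$
Rearranging and taking expectations, we obtain
$$Z^2\le60\varepsilon\sum_i\frac{a_i\,\mathbb En_i}{w_i^2}.\tag{6}$$

*Part (a).* Take $w_i=\sqrt{a_i}$ in (6). This gives $\|a\|_{1/2}\le240\varepsilon T/\sigma^2$.

*Part (b).* For a label-free algorithm, $\mathbb En_i$ does not depend on the prior. We may therefore take $w_i=\mathbb En_i+t$ with $t>0$. Then (6) gives $\sum_ia_i/w_i\le60\varepsilon$ for every admissible $a$, and hence for every convex combination of such vectors. By Cauchy–Schwarz, $\|a\|_{1/2}\le60\varepsilon\sum_iw_i$. Let $t\to0$. $\square$

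### A.3 Proof of Lemma 3.4

Set
$$\alpha=\frac\eta{10},\qquad\Lambda=\log\frac{4M}\delta,\qquad\Delta=\frac{\alpha^2\varepsilon}{S\Lambda},\qquad n=\Big\lceil\frac4\Delta\Big\rceil.$$
Draw $x_1,\dots,x_n$ independently from $\rho$, and label $x_i$ exactly
$$r_i=\Big\lceil\frac{2\sigma^2\log(4n/\delta)}{\alpha^2i\Delta}\Big\rceil$$
times. The total number of labels is at most $n+2\sigma^2\log(4n/\delta)(1+\log n)/(\alpha^2\Delta)$, which gives the stated count.

Write $z=f-g$ and $e_p=\|z\|_p^2$. With probability at least $1-\delta/2$, we have $|\bar y_i-f(x_i)|\le\alpha\sqrt{i\Delta}$ for all $i$. On this event the statistic (2) lies between $Y_p^-$ and $Y_p^+$, where
$$Y_p^\pm=\Delta\sum_{i\le n}w_p(x_i)\,\mathbb 1\big\{z(x_i)^2>(1\mp\alpha)^2i\Delta\big\}.$$

For $u\ge0$, the number $\Delta\cdot\#\{1\le i\le n:i\Delta<u\}$ is at most $u$. It is at least $u-\Delta$ when $u\le4$. Since $z^2\le4$,
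$$\mathbb EY_p^+\le\frac{e_p}{(1-\alpha)^2},\qquad\mathbb EY_p^-\ge\frac{e_p}{(1+\alpha)^2}-\Delta.$$

Each $Y=Y_p^\pm$ is a sum of independent terms in $[0,b]$, where $b=S\Delta$. Hence $\mathbb Ee^{tY/b}\le\exp((e^t-1)\mathbb EY/b)$ for all real $t$. Take $t=\pm\alpha$, and use $e^t-1\le t+t^2$ and $b\Lambda/\alpha=\alpha\varepsilon$. Each of the inequalities
$$Y_p^+\le(1+\alpha)\mathbb EY_p^++\alpha\varepsilon,\qquad Y_p^-\ge(1-\alpha)\mathbb EY_p^--\alpha\varepsilon$$
then fails with probability at most $e^{-\Lambda}$. By the union bound and $\Delta\le\alpha\varepsilon$, with probability at least $1-\delta$ we have, for all $p$,
$$\frac{1-\alpha}{(1+\alpha)^2}\,e_p-2\alpha\varepsilon\le\hat e_p\le\frac{1+\alpha}{(1-\alpha)^2}\,e_p+\alpha\varepsilon.$$

Define $U_p=\frac{(1+\alpha)^2}{1-\alpha}(\hat e_p+2\alpha\varepsilon)$. Then $U_p\ge e_p$. Since $\alpha\le1/50$,
$$U_p\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^3e_p+4\alpha\varepsilon\le(1+\eta)e_p+\eta\varepsilon.\qquad\square$$

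## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The label count follows from Lemma 3.4. With probability at least $1-\delta/2$, all audits are correct.

Given the past, each call to $\mathsf{Learn}$ succeeds with probability at least $3/4$. By comparison with a binomial variable, $2R$ calls contain fewer than $R$ successes with probability at most $e^{-R/4}\le\delta/2$. Clipping does not increase the error, so a successful call with a correct audit passes the test in step 6. Thus, with probability at least $1-\delta$, all audits are correct and $R$ predictors $g_1,\dots,g_R$ are kept. We work on this event.

Let $U_{t,p}$ be the audit value of $g_t$, and put $\ell_t(p)=\min\{U_{t,p}/\varepsilon,4/\eta\}$. For $0\le u\le\eta$ we have $e^u\le1+(1+\eta)u$. Each update therefore multiplies the total weight by at most $\exp\big(\frac{\eta^2}4(1+\eta)(1+2\eta)\big)$. Comparing $W(p)$ with the total weight gives, for every $p$,
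$$\frac1R\sum_{t=1}^R\ell_t(p)\le(1+\eta)(1+2\eta)+\frac{4\log M}{\eta^2R}\le1+5\eta\le2.\tag{7}$$
Let $B_p=\{t:U_{t,p}>4\varepsilon/\eta\}$ be the set of capped trials, and let $b=\lfloor\eta R/2\rfloor$. By (7), $|B_p|\le b$.

Fix $x$, and put $z_t=g_t(x)-f(x)$. Removing the $b$ largest $z_t$ decreases $\sum_t(z_t)_+^2$ at least as much as removing the indices in $B_p$ does. The same holds for the $b$ smallest $z_t$ and the negative parts. Hence the values that survive trimming have sum of squares at most $\sum_{t\notin B_p}z_t^2$. By convexity,
$$\big(\hat f(x)-f(x)\big)^2\le\frac1{R-2b}\sum_{t\notin B_p}\big(g_t(x)-f(x)\big)^2.$$

Integrate against $p$. For $t\notin B_p$ we have $\|g_t-f\|_p^2\le\varepsilon\ell_t(p)$, so (7) gives
$$\|\hat f-f\|_p^2\le\frac{1+5\eta}{1-\eta}\,\varepsilon\le(1+8\eta)\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 4.2

The integer $m$ exists because $\Gamma(\varepsilon)\ge1/2$. Put $\lambda=\varepsilon/m$ and $\Gamma=\Gamma(\lambda)$, so that $m\le2\Gamma$. If $m<M$, maximality gives $2\Gamma\le2\Gamma(\varepsilon/(m+1))<m+1$, and hence $\Gamma\le m$. In all cases,
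$$\lambda\min\{M,\Gamma\}\le\varepsilon.\tag{8}$$

*Label-free upper bound.* Let $\xi=\frac12\xi_\lambda+\frac1{2|\mathcal P|}\sum_pp$ and $\Sigma=\Sigma_\xi$. Then $p\le2M\xi$ for every $p\in\mathcal P$. By Lemma 2.2, $\langle\phi_x,(\Sigma+\lambda)^{-1}\phi_x\rangle\le2\Gamma$ for all $x$.

Draw $n=\lceil(1+\sigma^2)\Gamma/\varepsilon\rceil$ inputs independently from $\xi$. Following Camilleri et al. (2021), use the ridge estimator with the population covariance,
$$g=(\Sigma+\lambda)^{-1}\frac1n\sum_ty_t\phi_{x_t}.$$
At each $x$, its variance is at most
$$\frac{1+\sigma^2}n\,\big\langle\phi_x,\Sigma(\Sigma+\lambda)^{-2}\phi_x\big\rangle\le2\varepsilon.$$
Its bias $v=f-\mathbb Eg=\lambda(\Sigma+\lambda)^{-1}f$ satisfies both $v(x)^2\le2\lambda\Gamma$ and $\|v\|_p^2\le2M\|v\|_\xi^2\le2M\lambda$. By (8),
$$\mathbb E\|f-g\|_p^2\le4\varepsilon\quad\text{for each }p\in\mathcal P.\tag{9}$$

Take $K$ independent copies, where $K$ is the least odd integer above $32\log(4M)$, and output their pointwise median. Call a copy *good for $p$* if its error under $p$ is at most $32\varepsilon$. By Markov's and Hoeffding's inequalities, with probability at least $3/4$ every $p$ has at least $3K/4$ good copies.

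At each $x$, at least $K/2$ copies are as far from $f(x)$ as the median is, and at least $K/4$ of these are good for $p$. The squared error of the median is therefore at most $4/K$ times the sum of the squared errors of the good copies. Integrating against $p$ gives an error of at most $128\varepsilon$.

*Adaptive upper bound.* If $m<M$, then $\Gamma\le m$ and the label-free bound suffices. Suppose that $m=M$. We may assume $16\varepsilon<1$, since otherwise $\hat f=0$ suffices. Applying (9) to a single target gives a learner with error $16\varepsilon$, success probability $3/4$, and at most $C\Gamma(\varepsilon)/\varepsilon$ labels. Use it in Theorem 4.1 with $\eta=1/8$, $\delta=1/4$ and $S\le m$.

*Lower bounds.* Take the system of Lemma 3.2, with $n$ points and height $h=\varepsilon\Gamma/(8m)$. Divide the points into at most $m$ groups, each of size at most $\lceil n/m\rceil\le4\Gamma/m$. Let $\mathcal P$ consist of the uniform distributions on the groups.

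Every nonzero mass is at least $m/(4\Gamma)=200c_0\varepsilon/h$, so these mass vectors are admissible at accuracy $c_0\varepsilon$. One convex combination of them is the uniform vector on all $n$ points, and it has $\|a\|_{1/2}=n\ge\Gamma/32$. Lemma 3.3(b) gives the label-free lower bound.

The same construction with $1$ in place of $m$ has a single group. Lemma 3.3(a) then gives $N_M^{\rm ad}(c_0\varepsilon)\ge c\Gamma(\varepsilon)/\varepsilon$.

Finally, keep $\min\{m,n\}\ge m/64$ points of the system for $\lambda=\varepsilon/m$, and let $\mathcal P$ consist of their point masses. Since $h\ge\varepsilon/16$, Lemma 3.3(c) applies with $\tau=5c_0\varepsilon$. It gives $N_M^{\rm ad}(c_0\varepsilon)\ge cm/\varepsilon$. The larger of the two adaptive bounds is at least half their sum. $\square$

### B.3 Proof of Theorem 4.3

We write $A(\varepsilon)$, $D(\varepsilon)$ and $L(\varepsilon)$ when the accuracy varies. For $\varepsilon<1$ the unit cube is active, and the parent of an active cube is active.

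**Step 1: Dependence on the accuracy.** Each $F\in\{A,D,L\}$ is nonincreasing. We claim that
$$F(\varepsilon/K)\le CK^CF(\varepsilon)\qquad(0<\varepsilon<1,\ K\ge1).\tag{10}$$
By iteration, it suffices to treat $K=4^\nu$.

If $Q\in\mathcal D_j$, $j\ge1$, satisfies $p(Q)h_j>4^{-\nu}\varepsilon$, then its parent $P$ satisfies $p(P)h_{j-1}>\varepsilon$. This gives $D(4^{-\nu}\varepsilon)\le1+2^d4^\nu D(\varepsilon)$, and $D(\varepsilon)\ge1$.

It also shows that the truncated masses of the children of $P$, at accuracy $4^{-\nu}\varepsilon$, sum to at most the truncated mass of $P$ at accuracy $\varepsilon$. This inequality is preserved by convex combinations. By Cauchy–Schwarz, passing from parents to children multiplies $\|\cdot\|_{1/2}$ by at most $2^d$. At level $0$ this quantity always equals $1$. This proves (10) for $A$ and $L$.

**Step 2: Lower bounds.** By Lemma 2.4(b), each class of $\mathcal D_j$ carries a bump system of height $c_1h_j$, for a constant $c_1\le1$. Put $K=200/c_1$, and take $\varepsilon_0<1/K$. A histogram that is truncated at accuracy $K\varepsilon$ and restricted to a class is admissible at accuracy $\varepsilon$.

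For any vector $a$, some class retains at least a fraction $4^{-d}$ of $\|a\|_{1/2}$. Parts (a) and (b) of Lemma 3.3 therefore give $N^{\rm ad}\ge cA(K\varepsilon)$ and $N^{\rm lf}\ge cL(K\varepsilon)$.

Some level and class account for at least a fraction $1/(2^dJ)$ of $D(K\varepsilon)$. Apply part (c), with $\tau=c_1h_j$, to the cubes of that class that are active at accuracy $K\varepsilon$. This gives $N^{\rm ad}\ge cD(K\varepsilon)/J$. Both lower bounds now follow from (10).

**Step 3: Label-free upper bound.** Fix a level $j$ that has active cubes. Let $a^*$ maximize $\sum_Q\sqrt{a_Q}$ over the closed convex hull of $\{[p]_j:p\in\mathcal P\}$, and let $Z$ be the maximum. The square root has infinite slope at zero, so $a_Q^*>0$ for every active $Q$. First-order optimality gives
$$\sum_{Q\text{ active}}\frac{[p]_j(Q)}{\sqrt{a_Q^*}}\le Z\quad\text{for all }p\in\mathcal P.$$
For active $Q\in\mathcal D_j$, put $w_Q=Z\sqrt{a_Q^*}/\varepsilon$. Summing over these cubes, we have
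$$\sum_Qw_Q\le L,\qquad\sum_Q\frac{[p]_j(Q)}{w_Q}\le\varepsilon\quad\text{for all }p\in\mathcal P.\tag{11}$$
Each active $Q$ has $[p]_j(Q)>\varepsilon$ for some $p$, so (11) forces $w_Q\ge1$.

For every active $Q$ at every level, label each node of $Q$ and of its children $\lceil CJw_Q\rceil$ times. This uses at most $CJ^2L$ labels and produces at most $C2^{Jd}$ sample means. With probability at least $3/4$, for every $Q$ all the sample means belonging to $Q$ are within $w_Q^{-1/2}$ of the true values. Output the function $\hat f$ of least RKHS norm that satisfies these constraints, or $0$ if there is none.

On this event, $g=f-\hat f$ has norm at most $2$, and $|g|\le2w_Q^{-1/2}$ at the nodes belonging to $Q$. Let $I_jg$ equal $I_Qg$ on each $Q\in\mathcal D_j$. Decompose
$$g=I_0g+\sum_{j<J}(I_{j+1}g-I_jg)+(g-I_Jg).$$
By Lemma 2.4(a), $|I_{j+1}g-I_jg|^2\le Ch_j|g|_Q^2$ on each $Q\in\mathcal D_j$. On an active $Q$ it is also at most $C/w_Q$. Use the second bound where $[p]_j(Q)>0$. Use the first bound on the other cubes, where $p(Q)h_j\le\varepsilon$. Then
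$$\|I_{j+1}g-I_jg\|_p^2\le C\sum_{Q\text{ active}}\frac{[p]_j(Q)}{w_Q}+C\varepsilon\sum_{Q\in\mathcal D_j}|g|_Q^2\le C\varepsilon.$$

The first term of the decomposition obeys the same bound by (11) at level $0$. So does the last term, because $h_J\le\varepsilon$. Hence $E(\hat f)\le CJ^2\varepsilon$. Running this design at accuracy $c\varepsilon/\log^2(1/\varepsilon)$ and applying (10) proves the upper bound in (4).

**Step 4: Adaptive upper bound.** Assume that $M<\infty$. In this step, truncation and activity refer to the accuracy $\varepsilon'=c_2\varepsilon$, where $c_2$ is a small constant chosen below.

Call an inactive child of an active cube a *leaf*. The leaves partition $\mathcal X$. If $\varepsilon_0\le c_2$, then $h_{2J}\le\varepsilon'$, so all leaves have level at most $2J$. Replace each target $p$ by
$$\tilde p=\sum_{Q\text{ leaf}}p(Q)\operatorname{Unif}(X_Q).$$
The resulting set $\tilde{\mathcal P}$ has at most $M$ members. Since the leaves are inactive and their parents are active,
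$$S(\tilde{\mathcal P})=\sum_{Q\text{ leaf}}\sup_pp(Q)\le\sum_{Q\text{ leaf}}\frac{\varepsilon'}{h(Q)}\le2^d4^\nu\varepsilon'D(\varepsilon').\tag{12}$$

The map $p\mapsto\tilde p$ is linear, so every mixture of $\tilde{\mathcal P}$ equals $\tilde q$ for some $q\in\operatorname{conv}\mathcal P$. An active cube is a union of leaves, so it has the same mass under $q$ and $\tilde q$. An inactive cube lies in a leaf, so it is truncated under both. Hence $[\tilde q]_j=[q]_j$ for all $j$.

It follows that the quantity $L$ of the single target $\tilde q$ is at most $A(\varepsilon')$. By (4), there is a learner for $\tilde q$ with error $\varepsilon'$ and at most $A(\varepsilon')\log^C(1/\varepsilon)$ labels.

Run Algorithm 1 on $\tilde{\mathcal P}$ with this learner, $\eta=1/8$ and $\delta=1/4$. By Theorem 4.1, (10) and (12), it uses at most $(A+D)\log^C(M/\varepsilon)$ labels. With probability at least $3/4$, its output $\bar f$ satisfies $\|f-\bar f\|_{\tilde p}^2\le2\varepsilon'$ for all $p$.

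Let $\hat f=I_Q\bar f$ on each leaf $Q$. By Lemma 2.4(a), and since $p(Q)h(Q)\le\varepsilon'$ on leaves,
$$\|f-\hat f\|_p^2\le C\sum_{Q\text{ leaf}}p(Q)h(Q)|f|_Q^2+C\|f-\bar f\|_{\tilde p}^2\le C\varepsilon'.$$
The last constant does not depend on $c_2$, so a small enough $c_2$ gives $E(\hat f)\le\varepsilon$. $\square$

### B.4 Proof of Theorem 4.4

We first prove that every ambiguity set satisfies
$$L\le CJ^2\big(A+D^\beta A^{1/(1+\beta)}\big).\tag{13}$$

Fix $j<J$ and a convex combination $a=\sum_l\pi_l[p_l]_j$. Put $q=\sum_l\pi_lp_l$. Then $a$ is supported on active cubes, and $a_Q\le q(Q)$.

Call a dyadic cube $P$ *heavy* if $q(P)h(P)>\varepsilon$. The unit cube is heavy. For $Q$ in the support of $a$, let $P(Q)$ be the smallest heavy dyadic cube containing $Q$. Group these $Q$ by the level $i$ of $P(Q)$. There are at most $J$ groups, so it suffices to bound $\varepsilon^{-1}(\sum\sqrt{a_Q})^2$ for each group. For $i=j$, the cubes are themselves heavy, and this quantity is at most $A$.

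Now let $i<j$. Suppose that the group has $n\ge1$ cubes, with $n'$ distinct ancestors $P(Q)$. Each $Q$ lies in a child of $P(Q)$ that is not heavy. The total mass of the group is therefore at most $n'2^d\varepsilon/h_{i+1}$. By Cauchy–Schwarz,
$$\frac1\varepsilon\Big(\sum\sqrt{a_Q}\Big)^2\le\frac{Cnn'}{h_i}=CuB,\qquad\text{where }u=\frac n{n'},\quad B=\frac{n'^2}{h_i}.$$

We use $1/h_l=(2^{ld})^{1/\beta-1}$ to derive three inequalities.

- The $n'$ ancestors are heavy, so $B\le A$.
- Since $n'\le2^{id}$, we have $B\ge n'^{\,1+1/\beta}$. Hence $B/n'\ge B^{1/(1+\beta)}$.
- The $n$ cubes are active and $u\le2^{(j-i)d}$, so $D\ge n/h_j\ge u^{1/\beta}B/n'$.

The last two inequalities give $u\le D^\beta B^{-\beta/(1+\beta)}$. Together with the first, they give $uB\le D^\beta A^{1/(1+\beta)}$. This proves (13).

Since $\beta+1/(1+\beta)=\kappa$, (13) implies $L\le CJ^2(A+D)^\kappa$. The lower bound in (3) and the upper bound in (4) do not involve $M$, so the first claim follows for all $\mathcal P$.

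For the converse, let $i$ be the largest integer with $M:=2^{id}<\varepsilon^{-\beta}$. Let $\mathcal P$ consist of the uniform distributions on the cubes of $\mathcal D_i$. By (5), $A\asymp\varepsilon^{-1-\beta}$.

All cubes of level at most $i$ are active. For $j\ge i$, the cubes of level $j$ are active exactly when $2^{j(2\nu+d)}<M/\varepsilon$. At the last such level $j^*$, no mass of any $p\in\mathcal P$ is truncated. Therefore
$$D\asymp2^{j^*(2\nu+d)}\asymp\frac M\varepsilon\asymp\varepsilon^{-1-\beta},\qquad L=\frac{2^{j^*d}}\varepsilon\asymp\frac{(M/\varepsilon)^\beta}\varepsilon\asymp\varepsilon^{-1-\beta-\beta^2}.$$
Theorem 4.3 completes the proof. $\square$
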